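# Relative Accuracy of Unified RKHS Tests: Sharp Ranges for Small p-Values under Sub-Gaussian Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** The kernel statistic of He, Zhong, Cui and Mandrekar tests for an effect of high-dimensional or functional covariates. Its two known null limits each require a condition on the spectrum of the kernel. This paper proves a weighted chi-squared approximation in *relative* error, with no condition on the spectrum or the dimension. The errors are assumed to be independent of the covariates and sub-Gaussian, and the centralized, normalized kernel satisfies a sub-Gaussian condition. For errors with a non-zero third moment, the ratio of upper-tail probabilities tends to one down to the level $e^{-y_n}$, uniformly over these kernels, if and only if $y_n=o\{(n/\log n)^{2/7}\}$. When the third moment vanishes, the exponent is $2/5$. The exact range is also determined under any prescribed lower bound on the leading eigenvalue. For bounded normalized kernels, the range $y_n=o(n^{1/3})$ needs only three moments of the errors.

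*Key words and phrases:* Cramér-type moderate deviation; Degenerate U-statistic; Gene set analysis; Reproducing kernel Hilbert space; Self-normalization

## 1. Introduction

A gene-set study tests thousands of sets at once, so its conclusions rest on very small p-values. For each set, the trait $Y$ is linked to a $p$-dimensional covariate $X$ by

$$Y_i=\mu+h(X_i)+\epsilon_i,\qquad i=1,\dots,n, \tag{1.1}$$

where $h$ lies in a reproducing kernel Hilbert space (RKHS). The null hypothesis is $H_0:h=0$.

He et al. (2023) proposed a Studentized U-statistic for this problem. Their Theorem 1 assumes eight moments of the errors. It gives a weighted chi-squared limit under one spectral condition and a normal limit under another. A weak limit, however, says nothing about the relative accuracy of a p-value that tends to zero.

Absolute errors for degenerate U-statistics are now well understood. Bentkus and Götze (1999) obtained the order $n^{-1}$ for kernels with enough non-zero eigenvalues. Liu et al. (2026) found the optimal order $n^{-\min(r,3)/6}$ for a fixed kernel of rank $r$ with three moments. Huang et al. (2023) proved a bound of order $n^{-1/14}$ that is free of the spectrum, and Huang and Orbanz (2024) gave lower bounds. Cai and Hu (2026) treated maxima of such statistics under exponential-type moment conditions. All these errors are polynomial in $n$, so they do not reach exponentially small probabilities.

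Relative errors have been studied in more restricted settings. Bentkus and Račkauskas (1990) considered norms of sums drawn from a fixed distribution in a Banach space. Fang, Liu and Shao (2023) obtained a fast rate for quadratic forms of a sample mean in fixed dimension. The classical range in these problems corresponds to probabilities $\exp\{-o(n^{1/3})\}$. Fang and Koike (2023) treated, among other problems, the normal approximation of homogeneous sums. For self-normalized sums, Jing, Shao and Wang (2003) showed that three moments suffice. To our knowledge, no earlier result gives the relative error for degenerate U-statistics uniformly over spectra, or the range in which it vanishes.

This paper answers both questions for the statistic of He et al. (2023), under sub-Gaussian conditions on the errors and the kernel. The main finding is that the classical range is not valid uniformly. A single eigenvalue can be too small to affect the weak limit and still govern the far tail, and its eigenfunction can be strongly skewed. This produces the exponents $2/7$ and $2/5$. Both are exact over the class of kernels considered, including their logarithmic factors.

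Section 2 introduces the kernel and the reference distribution. Section 3 states the results and gives examples. Section 4 discusses their limitations. The proofs are in the Supplementary Material that follows it.

## 2. Normalized kernel and reference distribution

Let $X_1,\dots,X_n$ be IID copies of $X$, with law $\mathbf P$ on $R^p$. Let $K_n$ be a positive semi-definite kernel that is centralized, meaning $EK_n(x,X)=0$ for all $x$. The dimension, the law and the kernel may all depend on $n$. Put

$$V_{2n}=EK_n^2(X_1,X_2)\in(0,\infty),\qquad k=K_n/\sqrt{V_{2n}}.$$

The operator $\mathcal Kg(x)=E\{k(x,X)g(X)\}$ on $L^2(\mathbf P)$ has eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$, with $\sum_m\lambda_m^2=1$, and orthonormal eigenfunctions $\phi_m$. The reference variable is

$$W_n=\sum_{m\ge1}\lambda_m(\chi_m^2-1),$$

where the $\chi_m^2$ are independent chi-squared variables with one degree of freedom. Both limits in He et al. (2023) are limits of $W_n$.

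We write $\|Z\|_q$ for the $L^q$ norm of a random variable and $|f|_q$ for the $L^q(\mathbf P)$ norm of a function. For $a=1,2$, let $\|Z\|_{\psi_a}=\inf\{c>0:E\exp(|Z/c|^a)\le2\}$.

## 3. Test statistic and tail approximations

Throughout, $H_0$ holds, $n\ge3$, and the errors are IID and independent of the covariates. By scale invariance we take $E\epsilon=0$ and $E\epsilon^2=1$. Let $\gamma=E\epsilon^3$ and $e_i=Y_i-\bar Y_n$. The statistic $T_n$ of He et al. (2023) satisfies

$$S_n:=\frac{nT_n}{\sqrt{V_{2n}}}=\frac{\sum_{i\ne j}k(X_i,X_j)e_ie_j}{\sum_ie_i^2}, \tag{3.1}$$

with $S_n=0$ if the denominator vanishes. We study the relative error

$$r_n(x)=\left|\frac{P(S_n>x)}{P(W_n>x)}-1\right|,\qquad x\ge0.$$

The following conditions involve a constant $M$. The third is optional.

- **(A1)** $\|\epsilon\|_{\psi_2}\le M$.
- **(A2)** The function $b(x)=\|k(x,X)\|_{\psi_2}$ satisfies $\|b(X)\|_{\psi_2}\le M$.
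- **(A3)** $\|\mathcal Kg(X)\|_{\psi_2}\le M|\mathcal Kg|_2$ for every $g\in L^2(\mathbf P)$.

**Theorem 1.** *Assume (A1) and (A2). For $x\ge0$ define*

$$y=\log\frac{n}{P(W_n>x)},\qquad \theta=\min(\sqrt y,\,1/\lambda_1),\qquad \omega=\theta\log(e\theta),$$

$$\Delta=\Big(\frac{\gamma^2y^3\omega}{n}\Big)^{1/6}+\Big(\frac{y^2\omega}{n}\Big)^{1/4}.$$

*There are constants $c,C>0$, depending only on $M$, such that $r_n(x)\le C\Delta$ whenever $\Delta\le c$. If (A3) also holds, the same statement is true with $\omega=1$.*

The next theorem shows that the resulting range cannot be enlarged.

**Theorem 2.** *Fix a sub-Gaussian error distribution and $M\ge15$. Let $a_n\in[0,1]$, $y_n\ge1$ and $\theta_n=\min(\sqrt{y_n},1/a_n)$. Let $\mathcal R_n$ be the supremum of $r_n(x)$ over all dimensions, covariate laws and kernels that satisfy (A2) and $\lambda_1\ge a_n$, and over all $x\ge0$ with $P(W_n>x)\ge e^{-y_n}$.*

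*(i) $\mathcal R_n\to0$ if and only if*

$$(\gamma^2y_n^3+y_n^2)\,\theta_n\log(e\theta_n)=o(n). \tag{3.2}$$

*(ii) If the supremum is restricted further to kernels satisfying (A3), then $\mathcal R_n\to0$ if and only if $\gamma^2y_n^3+y_n^2=o(n)$.*

In particular, $\mathcal R_n\to0$ exactly when $y_n$ is of smaller order than the following thresholds.

| Class of kernels | $\gamma\neq0$ | $\gamma=0$ |
|---|---|---|
| (A2), any spectrum | $(n/\log n)^{2/7}$ | $(n/\log n)^{2/5}$ |
| (A2), $\lambda_1$ bounded away from zero | $n^{1/3}$ | $n^{1/2}$ |
| (A2) and (A3), any spectrum | $n^{1/3}$ | $n^{1/2}$ |

**Remark 1:** An eigenvalue $\lambda$ can govern the tail at level $e^{-y}$ once it exceeds a multiple of $y^{-1/2}$. Under (A2), its eigenfunction can have kurtosis of order $\lambda^{-1}\log(e/\lambda)$. This explains the factor $\omega$. The extremal example is a linear kernel with one rare binary covariate and many balanced ones. When $a_n=0$, its reference variable $W_n$ is asymptotically normal.

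For bounded kernels, Studentization removes the need for (A1). The next result requires three moments of the errors, in place of the eight in He et al. (2023).

**Theorem 3.** *Assume $\sup_xk(x,x)\le M$ and $E|\epsilon|^3\le M$. There is a constant $C$, depending only on $M$, such that*

$$r_n(x)\le C(1+x)^{1/2}n^{-1/6}\qquad\text{for }0\le x\le n^{1/3}.$$

Under this condition on $k$, $-\log P(W_n>x)$ is of order $1+x$. Theorem 3 therefore covers probabilities $\exp\{-o(n^{1/3})\}$.

**Example 1:** (Linear kernel) Suppose $\|v^T(X-EX)\|_{\psi_2}\le M_0\{\mathrm{Var}(v^TX)\}^{1/2}$ for all $v$. The range of $\mathcal K$ consists of centered linear functions, so (A3) holds. Also $b(x)^2\le M_0^2\sum_m\lambda_m^2\phi_m(x)^2$, which gives (A2) with $M=M_0^2$. The dimension and the covariance matrix are arbitrary.

**Example 2:** (Bounded kernels) Suppose $K_n$ is obtained by centralizing a kernel bounded by one, and $V_{2n}$ is bounded away from zero. Then (A2) and the kernel condition of Theorem 3 hold.

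**Example 3:** (Gaussian kernel in high dimensions) Centralize $\exp(-|x-x'|^2/p)$, and let $X$ be normal with covariance eigenvalues bounded away from zero and infinity. Since $K_n(x,\cdot)$ has Lipschitz constant $O(p^{-1/2})$, Gaussian concentration gives $b(x)=O\{(pV_{2n})^{-1/2}\}$. Let $Z_{im}$ be the standardized principal components of $X_i$. A Gaussian integral shows that $E\{K_n(X_1,X_2)Z_{1m}Z_{2m}\}$ is of order $1/p$ for each $m$. By Bessel's inequality, $pV_{2n}$ is bounded away from zero. Hence (A2) holds uniformly in $p$.

## 4. Discussion

Theorems 1 and 2 determine how far into the upper tail the weighted chi-squared law remains accurate when the spectrum is unrestricted. They require lighter tails than the weak limits of He et al. (2023). Theorem 3 weakens the moment condition on the errors, but only for bounded normalized kernels.

The ranges are exact over classes of kernels, and a particular kernel may do better. The powers $1/6$ and $1/4$ in the error bounds are not claimed to be optimal. As in Theorem 1 of He et al. (2023), the results concern the population eigenvalues and a population-centralized kernel. The effect of estimating these, or of selecting the kernel from the same data, is not treated here.

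## Supplementary Material

We write $W=W_n$ and $\bar\Phi=1-\Phi$, where $\Phi$ is the standard normal distribution function. Outside Section S3, the constants $c$, $C$ and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $M$.

The upper bounds use Lindeberg's replacement method. Its use for large deviations goes back at least to Bentkus and Račkauskas (1990), and Huang et al. (2023) applied it to kernel features. Besides standard properties of Orlicz norms, we use the following results.

- **(R1)** (Ehrhard, 1983) For the standard Gaussian measure $\nu$ on $R^d$, non-empty convex sets $A,B$ and $t\in(0,1)$,
$$\Phi^{-1}\nu\{tA+(1-t)B\}\ge t\,\Phi^{-1}\nu(A)+(1-t)\,\Phi^{-1}\nu(B).$$
- **(R2)** (Laurent and Massart, 2000, Lemma 1) $P(W\ge2\sqrt t+2\lambda_1t)\le e^{-t}$ for $t>0$.
- **(R3)** (Adamczak, 2008, Theorem 4, integrated) Let $Z_j$ be independent centered vectors in a separable Banach space, and let $\sigma^2=\sup_f\sum_jEf(Z_j)^2$ over the dual unit ball. For $y\ge2$, the $L^y$ norm of $\|\sum Z_j\|$ is at most an absolute constant times
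$$E\big\|\textstyle\sum Z_j\big\|+\sigma\sqrt y+y\big\|\max_j\|Z_j\|\big\|_{\psi_1}.$$
- **(R4)** (Pinelis, 1994, Theorem 4.1) For independent centered real $Z_j$ and $y\ge2$,
$$\big\|\textstyle\sum Z_j\big\|_y\lesssim\sqrt y\,\big(\sum EZ_j^2\big)^{1/2}+y\big\|\max_j|Z_j|\big\|_y.$$
- **(R5)** (Hsu, Kakade and Zhang, 2012) If $Ee^{\langle v,N\rangle}\le e^{\sigma^2|v|^2/2}$ for all $v\in R^d$, and $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$ has $\mathrm{tr}\Lambda^2\le1$, then $P\{|\Lambda N|>\sigma(1+\lambda_1\sqrt{2t})\}\le e^{-t}$.

The logistic function $\ell(s)=1/(1+e^{-s})$ satisfies

$$|\ell(s)-1_{\{s>0\}}|\le2\ell'(s)\le2e^{-|s|},\qquad |\ell^{(j)}|\lesssim\ell'\ \ (1\le j\le5),\qquad \ell'(s+v)\le e^{|v|}\ell'(s). \tag{S.1}$$

### S1. The tail of the reference distribution

**Lemma 1.** *Let $x\ge0$, $y_0=-\log P(W>x)$ and $\theta\ge\min(\sqrt{y_0},1/\lambda_1)$. Then $1\lesssim y_0\lesssim\theta(1+x)$. Moreover, for $0<\eta\le c$,*

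$$E\exp(-\theta|W-x|/\eta)\lesssim\eta\,P(W>x).$$

*Proof.* We have $EW=0$, $EW^2=2$ and $EW^4\le60$. The Hölder and Paley–Zygmund inequalities give an absolute $c_0>0$ such that $P(W\le-c_0)\ge c_0$ and $P(W>0)\ge c_0$. The same argument applies to the terms with $m\ge2$, so

$$P(W>x)\ge c_0P\{\lambda_1(\chi_1^2-1)>x\}.$$

Hence $y_0\lesssim(1+x)/\lambda_1$.

Let $G(s)=\Phi^{-1}\{P(W\le s)\}$. By (R1), applied to ellipsoids and followed by a passage to the limit, $G$ is concave on $[-c_0,\infty)$. Both $G(-c_0)$ and $G(0)$ are bounded. Put

$$z=G(x),\qquad A=\{z-G(-c_0)\}/(x+c_0).$$

Then $z\ge-C$ and $y_0\asymp1+z^2$. Concavity gives $A\lesssim1$, so $\sqrt{y_0}\lesssim1+x$. It follows that

$$A(1+|z|)\lesssim y_0/(1+x)\lesssim\theta.$$

Concavity also gives $|G(s)-z|\le A|s-x|$ for $s\ge-c_0$. Let $\beta=\theta/\eta$. Since $G(W)$ is standard normal, for small $\eta$,

$$E\big(e^{-\beta|W-x|};W\ge-c_0\big)\le\Phi'(z)\int e^{(|z|-\beta/A)|v|}\,dv\le\frac{4A\Phi'(z)}{\beta}\lesssim\eta\,\bar\Phi(z).$$

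The event $W<-c_0$ contributes at most $e^{-\beta(x+c_0)}\le e^{-cy_0/\eta}\lesssim\eta e^{-y_0}$. ∎

### S2. Proof of Theorem 1

Put $\eta=\Delta$ and $\beta=\theta/\eta$. Since $\Delta\ge n^{-1/4}$, taking $c$ small ensures that $n$ is large and $\eta\le1$. The definitions and (R2) give

$$y\ge\log n,\quad 1\le\theta\le\sqrt y,\quad \lambda_1\le1/\theta,\quad x\le4y/\theta,\quad y^2\omega\le n\eta^4,\quad \gamma^2y^3\omega\le n\eta^6. \tag{S.2}$$

In the general case $\omega=\theta\log(e\theta)$, we also have

$$\theta^2y\le(y^2\theta)^{4/5}\le n^{4/5}\eta^2. \tag{S.3}$$

Define $f_0(s)=\ell\{\beta(s-x)\}$, $f_1(s)=\ell'\{\beta(s-x)\}$ and

$$Q_0=x+\frac1n\Big\{\sum_{i\ne j}k(X_i,X_j)e_ie_j-x\sum_ie_i^2\Big\}.$$

Then $\{S_n>x\}=\{Q_0>x\}$. We will prove

$$Ef_1(Q_0)+|Ef_0(Q_0)-Ef_0(W)|\lesssim Ef_1(W)+ne^{-2y}. \tag{S.4}$$

Since $ne^{-2y}\le P(W>x)/n$, the theorem follows from (S.4), (S.1) and Lemma 1.

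**Reduction to finite rank.** Keep $x,y,\theta,\omega,\eta$ fixed. The proof of (S.4) uses only (S.2), the tail conditions and $Ek^2\le1$. Both sides of (S.4) are continuous in $k\in L^2(\mathbf P\times\mathbf P)$.

In the general case, approximate $k$ by conditional expectations on products of finite partitions, as in Cai and Hu (2026). These kernels are centralized and positive semi-definite, and their leading eigenvalues are at most $\lambda_1$. They satisfy (A2) by Jensen's inequality. Under (A3), truncate the eigen-expansion instead. This preserves (A3), and (A2) holds with $M^2$ as in Example 1.

We may thus assume $k(x,x')=\langle\xi(x),\xi(x')\rangle$, where $\xi=(\sqrt{\lambda_m}\phi_m)_{m\le d}$ has mean zero and invertible covariance $\Lambda$. Write $\xi_j=\xi(X_j)$, and let $g_j\sim N(0,\Lambda)$ be independent of each other and of the data.

**Lemma 2.** *If $|g|_2\le1$, then $|\mathcal Kg|_4\lesssim\omega^{1/4}/\theta$.*

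*Proof.* Let $f=\mathcal Kg$, so that $|f|_2\le1/\theta$. Under (A3) the claim is immediate.

In general, (A2) gives $\|k(X_1,X_2)\|_q\lesssim q$ for $q\ge2$. For bounded $h$ with $|h|_{q/(q-1)}\le1$, positive semi-definiteness and Hölder's inequality give

$$\langle\mathcal Kg,h\rangle^2\le\langle\mathcal Kg,g\rangle\langle\mathcal Kh,h\rangle\lesssim q/\theta.$$

Hence $\|f(X)\|_{\psi_2}^2\lesssim1/\theta$. Split $Ef^4$ at $f^2=C\theta^{-1}\log(e\theta)$, with $C$ large. The lower part is $O\{\theta^{-3}\log(e\theta)\}$ and the upper part is $O(\theta^{-3})$. ∎

**Lemma 3.** *Let $J,J'\subset\{1,\dots,n\}$, and let each $v_j$ be one of $\xi_j$, $\epsilon_j\xi_j$ and $g_j$. Put*

$$F(\cdot)=n^{-1/2}\sum_{j\in J}\langle\xi(\cdot),v_j\rangle,\qquad B=n^{-1}\sum_{j\in J,\ l\in J',\ j\ne l}\langle v_j,\xi_l\rangle.$$

*Then $\|F(x')\|_y\lesssim\sqrt y\,b(x')$ for every $x'$, and*

$$\big\||F|_2\big\|_y\lesssim\frac{\sqrt y}{\theta},\qquad \big\||F|_4\big\|_y\lesssim\frac{\omega^{1/4}\sqrt y}{\theta},\qquad \|B\|_y\lesssim\frac{\sqrt\omega\,y}{\theta}.$$

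*Proof.* Let $s^2=1+n^{-1}\sum\epsilon_j^2$. By (A1) and $y\le n$, we have $\|s\|_y\lesssim1$. Given the errors, $F(x')$ is sub-Gaussian with norm $O\{s\,b(x')\}$. This proves the first claim, and it also gives $E|F|_4^4\lesssim1$.

Consider the general case. Each $|\langle\xi(\cdot),v_j\rangle|_4$ has bounded $\psi_1$ norm. For $\xi_j$ and $\epsilon_j\xi_j$, it is at most $C(1+|\epsilon_j|)b(X_j)$. For $g_j$, its $L^q$ norm is at most $C\sqrt q\,|b|_q\lesssim q$ when $q\ge4$.

Every $v_j$ has covariance $\Lambda$. By duality, the parameter $\sigma$ in (R3) for the space $L^q(\mathbf P)$ is at most $\|\mathcal K\|_{L^2\to L^q}$. Therefore

$$\big\||F|_q\big\|_y\lesssim1+\sqrt y\,\|\mathcal K\|_{L^2\to L^q}+y\log n/\sqrt n,\qquad q=2,4.$$

The first and last terms are $O(\sqrt y/\theta)$ by (S.2) and (S.3). Lemma 2 and $\lambda_1\le1/\theta$ give the two bounds on $F$.

Under (A3), we have $|F|_2=|\Lambda N|$ with $N=n^{-1/2}\sum\Lambda^{-1/2}v_j$. Given the errors, (R5) applies with $\sigma=Cs$. Since $|F|_4\lesssim|F|_2$, the same two bounds follow.

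Finally, $B$ is four times the average, over all subsets $I\subset\{1,\dots,n\}$, of

$$B_I=n^{-1/2}\sum_{l\in J'\setminus I}F_I(X_l),$$

where $F_I$ is formed from $J\cap I$. Given $F_I$, the summands are independent and centered. In the general case, use (R4), $n^{1/y}\le e$ and $\|F_I(X)\|_y\lesssim y$ to obtain

$$\|B_I\|_y\lesssim y/\theta+y^2/\sqrt n.$$

Here $y^2/\sqrt n\le y/\sqrt\omega\le\sqrt\omega\,y/\theta$. Under (A3), $B_I$ is conditionally sub-Gaussian with norm $O(|F_I|_2)$, so $\|B_I\|_y\lesssim y/\theta$. ∎

**Step 1: the interpolation.** We replace the features, the sample mean and the sample variance together. For $0\le i\le n$, let $m_i=n^{-1}\sum_{j>i}\epsilon_j$. Put $z_j^i=g_j$ for $j\le i$ and $z_j^i=(\epsilon_j-m_i)\xi_j$ for $j>i$. Define

$$Q_i=\frac1n\sum_{j\ne l}\langle z_j^i,z_l^i\rangle+\frac1n\sum_{j\le i}(|g_j|^2-\mathrm{tr}\Lambda)-x\Big\{\frac1n\sum_{j>i}(\epsilon_j^2-1)-m_i^2\Big\}.$$

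This agrees with the earlier $Q_0$, and $Q_n$ has the law of $W$.

Fix $i\ge1$, and write $m=m_i$, $\epsilon=\epsilon_i$ and $X=X_i$. Let $E_i$ denote expectation given all variables with index different from $i$. Put

$$F=n^{-1/2}\sum_{j\ne i}\langle\xi(\cdot),z_j^i\rangle,\qquad F^\circ=n^{-1/2}\sum_{j>i}\langle\xi(\cdot),\xi_j\rangle,$$

$$B=\frac1n\sum_{l>i}\sum_{j\ne i,l}\langle z_j^i,\xi_l\rangle,\qquad B^\circ=\frac1n\sum_{j,l>i,\ j\ne l}\langle\xi_j,\xi_l\rangle.$$

Let $Q^*$ be $Q_i$ with the terms containing $g_i$ deleted. Then $Q_{i-1}=Q^*+D+R$ and $Q_i=Q^*+D'+R'$, where

$$D=\frac2{\sqrt n}\Big(\epsilon-m-\frac\epsilon n\Big)\Big\{F(X)-\frac\epsilon nF^\circ(X)\Big\},$$

$$R=-\frac{2\epsilon}nB+\frac{\epsilon^2}{n^2}B^\circ-\frac xn\Big(\epsilon^2-1-2m\epsilon-\frac{\epsilon^2}n\Big).$$

The variable $D'$ is linear in $g_i$, with conditional law $N(0,4|F|_2^2/n)$, and $R'=(|g_i|^2-\mathrm{tr}\Lambda)/n$.

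**Step 2: a good event.** Lemma 3 applies to $F+mF^\circ$, $F^\circ$, $B+mB^\circ$ and $B^\circ$. Also $\|m\|_y\lesssim\sqrt{y/n}$. We use the inequality $P(|Z|>e^8\|Z\|_y)\le e^{-8y}$. It gives an event $\mathcal G$, determined by the indices other than $i$, with $P(\mathcal G^c)\lesssim e^{-8y}$, on which all these norm bounds hold pointwise up to a constant.

By (S.2), on $\mathcal G$ we have $|m|\lesssim1$ and

$$\beta(|F|_4+|F^\circ|_4)\lesssim n^{1/4},\qquad \beta(|B|+|B^\circ|+x)\lesssim n^{1/2},$$

$$|m|\,\beta|F|_2\lesssim1,\qquad |\gamma|\,\beta^3|F|_2|F|_4^2\lesssim n^{1/2}. \tag{S.5}$$

**Step 3: moments of the increments.** Put $U=\beta(D+R)$ and $U'=\beta(D'+R')$. We claim that, on $\mathcal G$,

$$|E_iU^j-E_iU'^j|\lesssim n^{-1}\quad(j=1,2,3),\qquad E_iU^4+E_iU'^4\lesssim n^{-1}. \tag{S.6}$$

By (S.5), the conditional $L^4$ norms of $\beta D$ and $\beta D'$ are $O(n^{-1/4})$. Also $\beta|R|\lesssim n^{-1/2}(1+\epsilon^2)$ and $\beta|E_iR|\lesssim n^{-3/2}$. Since $\beta\le n^{1/4}$, we have $\|\beta R'\|_{\psi_1}\lesssim n^{-3/4}$.

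The variable $D$ has mean zero given $\epsilon$, so $E_iD=E_i(DR)=0$. Likewise $E_iD'=E_iR'=E_i(D'R')=0$. Thus deleting $R$ and $R'$ changes the first three moments by $O(1/n)$, and the fourth-moment bound holds.

Next, $\beta D$ differs from $\beta D_0$, where $D_0=2n^{-1/2}(\epsilon-m)F(X)$, by $O(n^{-5/4})$ in conditional $L^4$ norm. We have $E_iD'^3=0$ and

$$E_iD_0^2-E_iD'^2=\frac{4m^2|F|_2^2}{n},\qquad E_iD_0^3=\frac{8(\gamma-3m-m^3)}{n^{3/2}}\int F^3\,d\mathbf P.$$

Since $|\int F^3d\mathbf P|\le|F|_2|F|_4^2$, (S.5) now gives (S.6).

**Step 4: exponential moments.** In the general case let

$$\mathcal A=\{|\epsilon|\le n,\ |F(X)|+|F^\circ(X)|\le C\sqrt y\,b(X)\}.$$

By Lemma 3, $P(\mathcal G\cap\mathcal A^c)\lesssim e^{-8y}$. On $\mathcal G\cap\mathcal A$, (S.3) gives $|U|\lesssim n^{-1/10}\{1+\epsilon^2+b(X)^2\}$.

Under (A3), take $\mathcal A=\{|\epsilon|\le n\}$ instead. On $\mathcal G$, the variables $\beta F(X)$ and $\beta F^\circ(X)$ then have conditional $\psi_2$ norms $O(n^{1/4})$.

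In both cases, $U1_{\mathcal A}$ and $U'$ have conditional $\psi_1$ norms $O(n^{-1/10})$ on $\mathcal G$. Splitting at $|U|=1$ and $|U'|=1$, and using (S.6), we obtain on $\mathcal G$

$$E_i(U^4e^{|U|}1_{\mathcal A})+E_i(U'^4e^{|U'|})\lesssim n^{-1}+\exp(-cn^{1/10})\lesssim n^{-1}. \tag{S.7}$$

**Step 5: iteration.** For $f\in\{f_0,f_1\}$, expand $f(Q_{i-1})$ and $f(Q_i)$ to third order at $Q^*$. By (S.1), the coefficients of $U^j$ and $U'^j$ are $O\{f_1(Q^*)\}$ for $j=1,2,3$. The remainder for $Q_{i-1}$ is bounded both by $Cf_1(Q^*)U^4e^{|U|}$ and by $C(1+|U|)^3$, and similarly for $Q_i$.

On $\mathcal G\cap\mathcal A^c$, the second bound and Hölder's inequality give a contribution $O(e^{-2y})$. On $\mathcal G^c$, use $|f|\le1$. By (S.6) and (S.7),

$$|Ef(Q_{i-1})-Ef(Q_i)|\lesssim n^{-1}E\{f_1(Q^*)1_{\mathcal G}\}+e^{-2y}.$$

On $\mathcal G$, (S.1) and Jensen's inequality give $E_if_1(Q_i)\ge f_1(Q^*)e^{-E_i|U'|}\gtrsim f_1(Q^*)$. Therefore

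$$|Ef(Q_{i-1})-Ef(Q_i)|\le Cn^{-1}Ef_1(Q_i)+Ce^{-2y}.$$

Take $f=f_1$ and iterate downward from $i=n$. This yields $\max_iEf_1(Q_i)\lesssim Ef_1(W)+ne^{-2y}$. Summing the inequality for $f=f_0$ then proves (S.4). ∎

### S3. Proof of Theorem 2

Constants in this section may depend on the error law. Let $u_i=e_i/(\sum_je_j^2)^{1/2}$, $q=\sum_iu_i^4$ and $\tau_4=E\epsilon^4$.

For $L^2\ge12$, let $\zeta_i$ be IID standardized Bernoulli variables with success probability $L^{-2}$, independent of the errors. Then $|\zeta|\le L$, and the cumulants of $\zeta$ satisfy $\kappa_3\asymp L$ and $\kappa_4\asymp L^2$.

The next lemma uses Cramér's change of measure. The self-normalizer is linearized as in Jing, Shao and Wang (2003).

**Lemma 4.** *Suppose $t=t_n\to\infty$, $L=L_n$ and $(\gamma^2t^6+t^4)L^2=O(n)$. Then*

$$P\Big(\Big|\sum u_i\zeta_i\Big|>t,\ \sum u_i^2\zeta_i^2\le1+t^{-1/3},\ q\le t^{-3}\Big)\ge\{2-o(1)\}\,\bar\Phi(t)\cosh\Big(\frac{\gamma\kappa_3t^3}{6\sqrt n}\Big)\exp\Big(\frac{\tau_4\kappa_4t^4}{24n}\Big).$$

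*Proof.* Put $h=t/\sqrt n$, so that $hL=O(1/t)$. Let $v_i=\epsilon_i\zeta_i-h(\epsilon_i^2-1)/2$. Taylor's formula gives

$$Ee^{s\zeta-s^2/2}=1+\kappa_3s^3/6+\kappa_4s^4/24+O(L^3|s|^5e^{2L|s|}).$$

Set $s=h\epsilon$ and average over $\epsilon$. Since $nL^3h^5\to0$,

$$(Ee^{hv})^n=e^{t^2/2+\Gamma+o(1)},\qquad \Gamma=\frac{\gamma\kappa_3t^3}{6\sqrt n}+\frac{\tau_4\kappa_4t^4}{24n}=O(1).$$

Under a new measure $\tilde P$, let the pairs $(\epsilon_i,\zeta_i)$ be IID with density $e^{hv}/Ee^{hv}$ relative to their original law. This density is $O(e^{|\epsilon|})$, and it equals

$$1+h\epsilon\zeta+\tfrac12h^2\epsilon^2(\zeta^2-1)+O\big[\{h^3(1+|\zeta|^3)+n^{-1}\}e^{2|\epsilon|}\big].$$

Using $E|\zeta|^j\le L^{j-2}$ for $j\ge2$, we find

$$\tilde Ev=h+\tfrac12\gamma\kappa_3h^2+O(h^3L^2+n^{-1})=h+o(n^{-1/2}).$$

In the same way, $\widetilde{\mathrm{Var}}(v)\to1$, $\tilde E|v|^3=O(L)$ and $|\tilde E\epsilon|+|\tilde E\zeta|=O(n^{-1/2})$.

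Let $Z_n=n^{-1/2}\sum v_i-t$. By the Berry–Esseen theorem, its law under $\tilde P$ is within $O(L/\sqrt n)=O(t^{-2})$ of $N\{o(1),1+o(1)\}$ in Kolmogorov distance. Hence

$$\tilde E\big(e^{-tZ_n};Z_n>t^{-9/8}\big)=\frac{1+o(1)}{t\sqrt{2\pi}}.$$

Let $\mathcal E$ be the event that $|n\bar\epsilon\bar\zeta|\le t^{3/4}$ and that the sample means of $\epsilon$, $\epsilon^2$, $\epsilon^4$, $\zeta^2$ and $\epsilon^2\zeta^2$ lie within $t^{-1/2}$ of their original expectations. Under $\tilde P$, these five expectations move by $O(hL)$, and the sample means have variances $O(L^2/n)$. Also $\sqrt n\,\bar\epsilon$ and $\sqrt n\,\bar\zeta$ have bounded fourth moments. Chebyshev's inequality gives $\tilde P(\mathcal E^c)=O(t^{-3/2})$. Consequently,

$$P(Z_n>t^{-9/8},\mathcal E)=(Ee^{hv})^ne^{-t^2}\,\tilde E\big(e^{-tZ_n};Z_n>t^{-9/8},\mathcal E\big)=\{1+o(1)\}e^\Gamma\bar\Phi(t).$$

On this event, the bounds on $\sum u_i^2\zeta_i^2$ and $q$ hold for large $n$. Put $s^2=n^{-1}\sum\epsilon_i^2$. Since $\sqrt n|\bar\epsilon\bar\zeta|=O(t^{-5/4})$,

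$$n^{-1/2}\sum e_i\zeta_i=Z_n+\frac{t(1+s^2)}2-\sqrt n\,\bar\epsilon\bar\zeta>ts\ge t\Big(n^{-1}\sum e_i^2\Big)^{1/2}.$$

Thus $\sum u_i\zeta_i>t$. Repeat the argument with $-\zeta$, which reverses the sign of $\kappa_3$, and add the two probabilities. ∎

*Proof of Theorem 2.* Let $D_n(y)$ be the left side of (3.2) divided by $n$, with $y$ in place of $y_n$ throughout. It is continuous and increasing in $y$, and $D_n(2y)\lesssim D_n(y)$.

If $D_n(y_n)\to0$, then $D_n(y_n+\log n)\to0$, and Theorem 1 gives $\mathcal R_n\to0$. Sufficiency in (ii) follows in the same way, with $\omega=1$.

Suppose (3.2) fails. After passing to a subsequence and decreasing $y_n$, we may assume that $D_n(y_n)$ is a positive constant. Then $T=\sqrt{y_n}\to\infty$. Set

$$\lambda=\max(a_n,6/T),\qquad L^2=12\lambda^{-1}\log(e/\lambda),\qquad x=\lambda(T^2-1).$$

Since $1/\lambda\asymp\theta_n$, we have $(\gamma^2T^6+T^4)L^2\asymp n$.

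Let $X=(\zeta,w)$, where $w$ is uniform on $\{-1,1\}^d$ and independent of $\zeta$. Define

$$k(X,X')=\lambda\zeta\zeta'+\{(1-\lambda^2)/d\}^{1/2}\,w^Tw'.$$

This kernel is centralized, normalized and positive semi-definite, and $\lambda_1\ge a_n$. Direct calculation gives $\|\zeta\|_{\psi_2}^2\le12/\lambda$. Therefore $b(X)\le\lambda|\zeta|\,\|\zeta\|_{\psi_2}+2$, and (A2) holds with $M=15$.

Fix $n$ and let $d\to\infty$. The variables $w_i^Tw_j/\sqrt d$, $i<j$, converge jointly to independent standard normals. So $S_n$ and $W_n$ converge in law to

$$S^*=\lambda\Big\{\Big(\sum u_i\zeta_i\Big)^2-\sum u_i^2\zeta_i^2\Big\}+\sigma\sqrt{1-q}\,Z,\qquad W^*=\lambda(\chi_1^2-1)+\sigma Z.$$

Here $\sigma^2=2(1-\lambda^2)$, $Z$ is an independent standard normal, and $S^*=0$ if all residuals vanish.

We have $P(W^*>x)\ge\bar\Phi(T)>e^{-y_n}$ for large $n$, and $P(|Z|>2T)=o\{\bar\Phi(T)\}$. For $|z|\le2T$, put $t_z^2=T^2-\sigma z/\lambda$. Then $t_z^2\in[T^2/2,3T^2/2]$ and

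$$P(W^*>x\mid Z=z)=2\bar\Phi(t_z).$$

Apply Lemma 4 with $t^2=t_z^2+T^{-1/4}$. The lemma holds for every admissible sequence $t_n$, so it holds uniformly in $z$. For large $n$ we have $t^{-1/3}+T^2t^{-3}/2\le T^{-1/4}$, so its event implies $S^*>x$ when $Z=z$. Moreover $\bar\Phi(t)/\bar\Phi(t_z)\to1$, and the product of the last two factors in the lemma is at least $1+c_1$ for some $c_1>0$. Integrating over $z$ gives

$$\liminf_n\frac{P(S^*>x)}{P(W^*>x)}\ge1+c_1.$$

For each $n$, choose $d$ sufficiently large. By the portmanteau theorem, $\mathcal R_n\ge c_1/2$ along the subsequence, for large $n$.

For (ii), use this construction with $a_n=1$. The kernel is then $\zeta\zeta'$ with $L^2=12$. It satisfies (A3) and has $\lambda_1=1$. ∎

### S4. Proof of Theorem 3

The feature map $\xi=(\sqrt{\lambda_m}\phi_m)_m$ now takes values in a Hilbert space, and $|\xi(X)|^2\le k(X,X)\le M$ almost surely. Thus $\mathrm{tr}\Lambda\le M$ and $\lambda_1\ge1/M$, so Lemma 1 applies with $\theta=M$.

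Let $g,g_1,\dots,g_n$ be independent $N(0,\Lambda)$ vectors. Put $N(v)=(1+|v|^2)^{1/2}$ and $s=(1+x+\mathrm{tr}\Lambda)^{1/2}$. Take $W=|g|^2-\mathrm{tr}\Lambda$, so that $\{W>x\}=\{N(g)>s\}$. By Lemma 1, $P(W>x)\ge e^{-Cs^2}$.

Condition on the unit vector $u$ of Section S3. For a set $I$ of indices, let $A_I=\sum_{i\in I}u_i\xi_i$ and $G_I=\sum_{i\in I}u_ig_i$. Writing $A$ for the full sum, we have $S_n=|A|^2-\sum u_i^2|\xi_i|^2$.

**Step 1: replacement.** Let $\alpha\ge1$ and $s'\in R$. Define

$$\Psi_0(v)=\ell[\alpha\{N(v)-s'\}],\qquad \Psi_1(v)=\ell'[\alpha\{N(v)-s'\}].$$

The first three derivatives of $N$ are bounded. By (S.1), the third derivatives of $\Psi_0$ and $\Psi_1$ are $O(\alpha^3\Psi_1)$, and $\Psi_1(v+v')\le e^{\alpha|v'|}\Psi_1(v)$.

Suppose $\alpha|u_i|\le1$ for $i\in I$, and put $\tau=\alpha^3\sum_{i\in I}|u_i|^3$. Note that $E(|g|^3e^{|g|})\lesssim1$. By Taylor's formula and Jensen's inequality, replacing $u_i\xi_i$ by $u_ig_i$ changes either expectation by at most $C\alpha^3|u_i|^3$ times the new expectation of $\Psi_1$. Since $\Psi_1\le\Psi_0$, iteration gives

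$$E\Psi_0(A_I)\le e^{C\tau}E\Psi_0(G_I). \tag{S.8}$$

When $\tau\le1$, it also gives

$$E\Psi_1(A_I)+|E\Psi_0(A_I)-E\Psi_0(G_I)|\lesssim E\Psi_1(G_I). \tag{S.9}$$

Let $C_0$ be a large constant and $\rho=\sum_i\min\{1,(C_0s|u_i|)^3\}$. We show that

$$\Big|\frac{P(S_n>x\mid u)}{P(W>x)}-1\Big|\lesssim\rho^{1/3}e^{C\rho}. \tag{S.10}$$

**Step 2: the case $\rho<1$.** Take $\eta=\rho^{1/3}/C_0$, $\alpha=s/\eta$, $s'=s$ and $I=\{1,\dots,n\}$. Then $\tau=1$ and $\sum u_i^4\le\alpha^{-4}$. By Hoeffding's inequality,

$$P\Big(\Big|\sum u_i^2|\xi_i|^2-\mathrm{tr}\Lambda\Big|>\eta\ \Big|\ u\Big)\le2e^{-cs^4/\eta^2}\lesssim\eta P(W>x).$$

Outside this event, the indicators of $\{S_n>x\}$ and $\{N(A)>s\}$ can differ only if $\alpha|N(A)-s|\le1$. Hence $|1_{\{S_n>x\}}-\Psi_0(A)|\lesssim\Psi_1(A)$ there.

Since $|N(g)-s|\ge\min\{|W-x|/(3s),\,s\}$, Lemma 1 gives

$$E\Psi_1(g)\le Ee^{-|W-x|/(3\eta)}+e^{-s^2/\eta}\lesssim\eta P(W>x).$$

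Now (S.9) and (S.1) prove (S.10).

**Step 3: the case $\rho\ge1$.** Take $\alpha=C_0s$, $I=\{i:\alpha|u_i|\le1\}$ and $w=\sum_{i\notin I}u_i^2$. At most $\rho$ indices lie outside $I$, so $|A-A_I|\le\sqrt{M\rho w}$. Thus $S_n>x$ implies

$$N(A_I)>s':=\sqrt{1+x}-\sqrt{M\rho w}.$$

By (S.8), $P(S_n>x\mid u)\le2e^{C\rho}E\Psi_0(\sqrt{1-w}\,g)$. The arithmetic–geometric mean inequality gives

$$\big\{N(\sqrt{1-w}\,g)+\sqrt{M\rho w}\big\}^2\le2+|g|^2+2M\rho\le1+W+C\rho.$$

It follows that

$$\Psi_0(\sqrt{1-w}\,g)\le\min\big[1,\exp\{C_0(W+C\rho-x)/2\}\big].$$

By Lemma 1, the expectation of the right side is at most $Ce^{C\rho}P(W>x)$. This proves (S.10).

**Step 4: averaging over the errors.** Apart from an event of probability $O(e^{-cn})$, the following two statements hold.

- $\sum e_i^2\ge\frac12\sum_{j\le n/2}(\epsilon_{2j-1}-\epsilon_{2j})^2\ge cn$. This follows from the Paley–Zygmund and Hoeffding inequalities, because $E|\epsilon|^3\le M$.
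- At least half of the errors lie in $[-2,2]$. Hence $\sum e_i^2\ge(n/2)(|\bar\epsilon|-2)_+^2$.

Together they give $|u_i|\lesssim(1+|\epsilon_i|)/\sqrt n$ for every $i$. Therefore

$$\rho\le\bar\rho:=\sum_i\min\{1,\ Cs^3(1+|\epsilon_i|)^3n^{-3/2}\}.$$

The summands are independent and lie in $[0,1]$, and $E\bar\rho\lesssim s^3/\sqrt n\lesssim1$. So every fixed exponential moment of $\bar\rho$ is bounded. Hölder's inequality gives $E(\bar\rho^{1/3}e^{C\bar\rho})\lesssim sn^{-1/6}$.

The exceptional event contributes $O(e^{-cn+Cs^2})=O(1/n)$ to the relative error. Since $s\asymp(1+x)^{1/2}$, averaging (S.10) completes the proof. ∎
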